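\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Nearest Neighbor Representations of Neurons\\ from Integer Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nearest Neighbor (NN) representation computes a Boolean function by returning the label of the anchor closest to the input. Kilic, Sima, and Bruck proved that the threshold functions EQUALITY, COMPARISON, and ODD-MAX-BIT have NN representations with linearly many anchors and logarithmic resolution. We give a shorter, self-contained proof of all their bounds. It rests on one observation: if integer vectors are shrunk toward the origin by a large enough common factor, the one closest to a binary input has the largest inner product with it, and ties go to the shortest vector. Each representation then reduces to finding the largest entry in a list of integers. No further distances are computed, and the Hadamard-type matrices previously used for EQUALITY are not needed.
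\end{abstract}

\section{Introduction}
\label{sec:intro}

The classical model of a neuron compares a weighted sum of its inputs with a threshold \cite{mp}. \textit{Nearest Neighbor (NN) representations} \cite{hlt,capacity} model computation differently: a few labeled points, called \textit{anchors}, are stored, and an input receives the label of the closest one. The cost of simulating a neuron in this way is measured by the number of anchors and by the precision of their entries.

We write $d$ for the Euclidean distance, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the $i$th unit vector. The labels $1$ and $0$ are called \textit{blue} and \textit{red}.

\begin{definition}
An \textup{NN representation} of $f:\{0,1\}^N\to\{0,1\}$ is a finite set of labeled anchors in $\mathbb{R}^N$ such that, for each $Z\in\{0,1\}^N$, all anchors closest to $Z$ have the label $f(Z)$. Its \textup{size} is the number of anchors.
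\end{definition}

\begin{definition}
A reduced fraction $p/q$ with $q>0$ has \textup{resolution} $\lceil\log_2\max\{|p+1|,q+1\}\rceil$. The resolution of an NN representation is the largest resolution of an entry of an anchor.
\end{definition}

Two anchors suffice for a linear threshold function $\mathds{1}\{w^TZ\ge\theta\}$, and three suffice for an exact threshold function $\mathds{1}\{w^TZ=\theta\}$ \cite{hlt,capacity,neurons}. The resolution of these constructions grows with the bit length of the weights. For the following functions, it is linear in $n$.

\begin{definition}
Identify $X\in\{0,1\}^n$ with the integer $\sum_i2^{i-1}X_i$. \textup{EQUALITY} and \textup{COMPARISON} are
\begin{align*}
\textup{EQ}_{2n}(X,Y)&=\mathds{1}\{X=Y\},\\
\textup{COMP}_{2n}(X,Y)&=\mathds{1}\{X\ge Y\}.
\end{align*}
\end{definition}

\begin{definition}
The \textup{ODD-MAX-BIT} function $\textup{OMB}_n(X)$ equals $1$ exactly when $X\ne0$ and the smallest index $k$ with $X_k=1$ is odd.
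\end{definition}

The main result of Kilic, Sima, and Bruck is that a linear number of anchors brings the resolution down to $O(\log n)$.

\begin{theorem}[\cite{neurons}]
\label{th:main}
For $n\ge2$, there are NN representations within the size and resolution bounds of Table~\ref{tab:main}.
\end{theorem}

\begin{table}[h!]
\caption{The Bounds of \cite{neurons} and the Explicit Resolutions Obtained Here}
\label{tab:main}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c||c|}
\hline
\textbf{Function} & \textbf{Size} & \textbf{Resolution} & \textbf{Explicit bound}\\
\hline\hline
$\text{EQ}_{2n}$ & $2n+1$ & $O(1)$ & $2$\\
\hline
$\text{EQ}_{2n}$ & $O(n/\log n)$ & $O(\log n)$ & $2\lceil\log_2 n\rceil$\\
\hline
$\text{COMP}_{2n}$ & $2n$ & $O(\log n)$ & $\lceil\log_2(2n^2+1)\rceil$\\
\hline
$\text{OMB}_{n}$ & $n+1$ & $O(\log n)$ & $\lceil\log_2(n^2+1)\rceil$\\
\hline
\end{tabular}
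\end{table}

The proof in \cite{neurons} expands squared distances separately for each function. For COMP and OMB, the anchors sit at graded distances from a center, and the resulting quadratic expressions are compared case by case. The second row of the table also imports a recursive Hadamard-type matrix from \cite{algebraic}.

Other known constructions cover parts of the table. DiCicco, Podolskii, and Reichman \cite[Thm.~9]{dpr} represent any DNF or CNF with $m$ clauses by $m+1$ anchors of constant resolution. This yields the first row and improves the fourth, but it yields neither the second nor the third, because there are no formulas that short. In \cite{circuits}, systems of linear equations are represented by a reflection argument, which gives the EQ rows once a suitable matrix is supplied. The decision list construction of \cite{circuits} has resolution at least linear in the length of the list, so it does not give the COMP row.

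We derive all four rows from one lemma, whose proof is the only distance computation in this paper. The quadratic term of the distance, which \cite{neurons} tunes anchor by anchor, is made so small that it can only break ties. The priority of the more significant bits is then expressed by the multipliers $1,2,\dots,n$. For the second row, we compare the inputs block by block.

The ingredients have precedents. Using a small common scale, so that inner products decide first and norms second, occurs inside the proof of \cite[Thm.~2]{circuits} for signed sums of orthogonal vectors of equal norm. The link between NN representations and extrema of affine forms is developed in \cite{hlt,dpr}, the latter building on \cite{hp}. The conversion from forms to anchors in \cite{dpr} adds variables, which we avoid because our forms have no constant terms. Linearly growing multipliers appear in the proof of \cite[Thm.~2]{dpr} for a function of OMB type, and the directions of our anchors are those of \cite{neurons}. Our contribution is to state the scaling step for arbitrary integer vectors and to show that it replaces all the individual calculations.

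\section{NN Representations from Integer Scores}
\label{sec:scores}

\begin{definition}
Let $U\subset\mathbb{Z}^N$ be a finite nonempty set of labeled vectors. The \textup{score} of $u\in U$ at $Z\in\mathbb{Z}^N$ is $u^TZ$. The \textup{winners} at $Z$ are the shortest among the vectors of highest score.
\end{definition}

In particular, if $0\in U$ and no score is positive, then $0$ is the only winner.

\begin{lemma}
\label{lem:scale}
Let $M$ be a positive integer with $\|u\|^2\le M$ for all $u\in U$, and give the anchor $u/M$ the label of $u$. The anchors closest to any $Z\in\mathbb{Z}^N$ are exactly those of the winners at $Z$. The resolution is at most $\lceil\log_2(M+1)\rceil$.
\end{lemma}
\begin{proof}
We have
\begin{equation}
\label{eq:dist}
d(Z,u/M)^2=\|Z\|^2-\frac{2}{M}\Big(u^TZ-\frac{\|u\|^2}{2M}\Big).
\end{equation}
The score $u^TZ$ is an integer, and $\|u\|^2/(2M)$ lies in $[0,\frac12]$. Hence a higher score gives a strictly closer anchor, and so does a smaller norm at equal score. Every entry has the form $u_j/M$ with $|u_j|\le M$, which gives the resolution bound.
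\end{proof}

To represent $f$ with $|U|$ anchors, it is therefore enough to check that the winners at every binary $Z$ have the label $f(Z)$.

\section{Low Resolution Anchors for EQ}
\label{sec:eq}

We first prove the general form of the result, \cite[Thm.~3]{neurons}, and then choose the matrix.

\begin{definition}[\cite{algebraic}]
An \textup{EQ matrix} is a matrix $A\in\mathbb{Z}^{m\times n}$ such that $AX\neq AY$ for all distinct $X,Y\in\{0,1\}^n$.
\end{definition}

\begin{theorem}
\label{th:eq}
Let $A$ be an EQ matrix with nonzero rows $A_1,\dots,A_m$, and let $M=2\max_j\|A_j\|^2$. Then $\textup{EQ}_{2n}$ has an NN representation with at most $2m+1$ anchors and resolution at most $\lceil\log_2(M+1)\rceil$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:scale} to the blue vector $0$ and the red vectors $\pm(A_j,-A_j)$. The red scores at $(X,Y)$ are the entries of $\pm(AX-AY)$. If $X=Y$, they all vanish and $0$ wins. Otherwise one of them is positive, so the winners are red.
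\end{proof}

\begin{corollary}
\label{cor:eq}
For every integer $1\le b\le n$, the function $\textup{EQ}_{2n}$ has an NN representation with $2\lceil n/b\rceil+1$ anchors and resolution at most $2b$.
\end{corollary}
\begin{proof}
Cut the $n$ positions into $\lceil n/b\rceil$ consecutive blocks of length at most $b$. Let $A_j$ have the entries $1,2,4,\dots$ on the $j$th block and zeros elsewhere. Then $AX$ lists the binary values of the blocks of $X$, so it determines $X$. Theorem~\ref{th:eq} applies with $M\le2(4^b-1)/3\le4^b-1$.
\end{proof}

The choices $b=1$ and $b=\lceil\log_2n\rceil$ give the first two rows of Table~\ref{tab:main}. The choice $b=n$ gives three anchors with linear resolution.

We remark that the same argument gives the three anchor theorem \cite[Thm.~2]{neurons}, which is not needed for Theorem~\ref{th:main}. For a nonconstant function $\mathds{1}\{w^TZ=\theta\}$ with integer weights, fix a binary $Z^*$ with $w^TZ^*=\theta$. Apply Lemma~\ref{lem:scale} at the point $Z-Z^*$ to the blue vector $0$ and the red vectors $\pm w$, with $M=\|w\|^2$. The vector $0$ wins exactly when $w^TZ=\theta$. Thus $Z^*$ and $Z^*\pm w/M$ represent the function, with resolution at most $\lceil\log_2(2M+1)\rceil$.

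\section{Low Resolution Anchors for COMP and OMB}
\label{sec:comp}

Both functions are decided by the most significant position at which something happens: two bits differ, or a bit equals $1$. We multiply each position by its rank, so that the deciding position has the highest score.

\begin{theorem}
\label{th:comp}
$\textup{COMP}_{2n}$ has an NN representation with $2n$ anchors and resolution at most $\lceil\log_2(2n^2+1)\rceil$.
\end{theorem}
\begin{proof}
Let $u_i=i\,(e_i,-e_i)$, whose score at $(X,Y)$ is $i(X_i-Y_i)$. Apply Lemma~\ref{lem:scale} with $M=2n^2$ to
\begin{equation}
\text{blue: } 0,u_2,\dots,u_n,\qquad
\text{red: } -u_1,-u_2,\dots,-u_n.
\end{equation}
If $X=Y$, all scores vanish and the blue vector $0$ wins. Otherwise, let $k$ be the largest index with $X_k\ne Y_k$. Among $0,\pm u_1,\dots,\pm u_n$, exactly one vector scores $k$ and all others score less. This vector is $u_k$ if $X>Y$ and $-u_k$ if $X<Y$, so it wins and has the right label, unless it is the omitted vector $u_1$. In that case $X>Y$ and every remaining score is less than $1$, so the blue vector $0$ wins.
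\end{proof}

\begin{theorem}
\label{th:omb}
$\textup{OMB}_n$ has an NN representation with $n+1$ anchors and resolution at most $\lceil\log_2(n^2+1)\rceil$.
\end{theorem}
\begin{proof}
For $1\le i\le n$, let $v_i=(n+1-i)e_i$ be blue for odd $i$ and red for even $i$. Add the red vector $0$ and apply Lemma~\ref{lem:scale} with $M=n^2$. If $X=0$, then $0$ wins. Otherwise, the score $(n+1-i)X_i$ is highest exactly at the smallest index $k$ with $X_k=1$, so $v_k$ wins.
\end{proof}

As in \cite{neurons}, the zero anchor can be dropped when $n$ is even, since the winner at $X=0$ is then the red vector $v_n$.

Corollary~\ref{cor:eq} and Theorems~\ref{th:comp} and~\ref{th:omb} together prove Theorem~\ref{th:main}.

\section{Conclusion}

The low resolution representations of EQ, COMP, and OMB in \cite{neurons} can all be obtained, with the same size and resolution bounds, from the identity \eqref{eq:dist}. More generally, polynomial size and logarithmic resolution are available for any function whose value is the label of the winners among polynomially many integer vectors with polynomially bounded entries. The conjecture of \cite{neurons} that every threshold function has an NN representation of polynomial size and logarithmic resolution is not settled here.

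\end{document}
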